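# Matrix-free Lipschitz estimation of neural networks: a sharp π/2 barrier for SeqLip

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaman and Virmaux bound the Lipschitz constant of a network using only forward and backward calls to its layers (*AutoLip*), and refine this bound by optimizing over activation patterns (*SeqLip*). In this paper, we determine how much of this refinement can be certified with few calls.

First, for ReLU networks of fixed depth $K$ and width $n$, we show that any randomized adaptive algorithm returning a valid bound of at most $(1-\varepsilon)(\pi/2)^{K-1}$ times SeqLip needs $\Omega(n)$ calls. Up to a constant, this is the cost of recovering all the weights. No complexity assumption is used, and the threshold is sharp: with $1+\varepsilon$ in place of $1-\varepsilon$, polylogarithmically many calls suffice.

Second, we consider bias-free networks with $\mathcal N(0,2/n)$ weights, $n$ outputs, and an input dimension that is a small constant fraction of $n$. With high probability their Lipschitz constant is at most $3/2$. Yet an algorithm that is valid on every network and makes $o(n)$ calls returns at least $2^{K-1}$ with probability at least $2/3-o(1)$. This is tight up to a factor $6$.

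Both lower bounds rest on a theorem showing that non-Gaussian vectors can be hidden in random rotations from a linear number of adaptive matrix–vector products.

## 1 Introduction

An upper bound on the Lipschitz constant of a neural network guarantees that small perturbations of the input have a limited effect. The simplest such bound is the product of the spectral norms of the layers [2]. Scaman and Virmaux [1] observed that it can be computed without forming the weight matrices, since automatic differentiation supplies the products that the power method needs.

They also introduced a finer bound, SeqLip, which gains a factor $\pi$ per activation layer in an ideal random scenario. On large layers they approximate it by a greedy ascent on a few singular vectors, and they report errors of at most 1% for the ascent wherever the optimum could be computed. This raises a question: can an algorithm with the same access to the layers certify a bound as good as SeqLip?

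The semidefinite relaxation LipSDP [3] has since become the standard certificate, and it can now be approximated on large networks [4, 5]. The known hardness results concern running time and rely on complexity assumptions [1, 6, 7]. The closest one is due to Wang, Prakriya and Jha [8]. Using [9, 10], they identify $\sqrt{\pi/2}$ as the polynomial-time threshold for the maximum over activation patterns with two layers and one output.

For matrix–vector products, lower bounds are known for leading eigenvectors, where they are logarithmic at constant accuracy [11], and for linear systems, where they grow with the condition number [12, 13]. Our strategy comes from the *quiet planting* of Bandeira, Kunisky and Wein [14], who hide a Boolean vector near a random subspace. Their analysis, like that of [15], rules out tests given by low-degree polynomials. We need to rule out adaptive algorithms with exact answers and unlimited computation, and this is our main technical contribution.

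We define the model in Section 2 and state the $\pi/2$ threshold in Section 3. In Section 4, we give a general lower bound for randomly rotated networks and the planting theorem behind it. In Section 5, we apply it to a variant of the ideal scenario of [1] and to Gaussian initialization. The longer proofs are in the appendices.

## 2 Background and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^+=\max\{x,0\}$ coordinate-wise. An *isometry* is a matrix with orthonormal columns. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, all other parameters being fixed. We use Bernstein's inequality, the Hanson–Wright inequality, nets, and the singular value bounds for Gaussian matrices as in [20].

A *network* with $K\ge2$ layers is a function
$$f(x)=M_K\big(M_{K-1}\cdots(M_1x)^+\cdots\big)^+ ,$$
and $L(f)$ is its Euclidean Lipschitz constant. Omitting biases only strengthens our lower bounds. With singular value decompositions $M_k=U_k\Sigma_kV_k^\top$, the AutoLip and SeqLip bounds of [1] are
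$$\hat L_{AL}=\prod_{k=1}^K\|M_k\|,\qquad \hat L_{SL}=\prod_{k=1}^{K-1}\max_{\sigma\in[0,1]^{n_k}}\big\|\widetilde\Sigma_{k+1}V_{k+1}^\top\operatorname{diag}(\sigma)U_k\widetilde\Sigma_k\big\| .$$
Here $n_k$ is the width of layer $k$, and $\widetilde\Sigma_k$ equals $\Sigma_k$ for $k\in\{1,K\}$ and $\Sigma_k^{1/2}$ otherwise. One has $L(f)\le\hat L_{SL}\le\hat L_{AL}$.

**Definition 1.** A *call* returns $M_kv$ or $M_k^\top v$ for a chosen layer $k$ and vector $v$. An *estimator* is a randomized algorithm that knows the layer sizes, makes adaptive calls, and returns a number $\hat L$. It is *sound* on a class of networks if, for each $f$ in the class, $\hat L\ge L(f)$ with probability at least $2/3$.

Answers are exact and computation between calls is free. A forward or backward pass, with arbitrary values of the activation gates, costs $K$ calls. At width $n$, all weights can be recovered with $Kn$ calls.

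## 3 Beating π/2 per layer takes a linear number of calls

**Theorem 1.** *Let $K\ge2$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $n$. Suppose that, on every $K$-layer network with invertible $n\times n$ matrices, an estimator satisfies*
$$L(f)\le\hat L\le(1-\varepsilon)(\pi/2)^{K-1}\hat L_{SL}$$
*with probability at least $2/3$. Then it makes more than $cn$ calls in the worst case.*

The next statement shows that the constant cannot be increased. It comes from a first-order treatment of the relaxation of [3], in the spirit of [4], together with Gaussian rounding as in [8, 9].

**Proposition 1.** *Let $\varepsilon\in(0,1)$. On networks with $K$ layers and all dimensions at most $n$, some estimator makes $\operatorname{poly}(K,\log n,1/\varepsilon)$ calls and satisfies, with probability at least $0.99$,*
$$L(f)\le\hat L\le(1+\varepsilon)\min\big\{\hat L_{AL},\ (\pi/2)^{K-1}\hat L_{SL}\big\}.$$

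The NP-hardness proof of [1] uses two layers with an invertible first matrix. For this class we obtain the threshold for the Lipschitz constant itself.

**Corollary 1.** *For two-layer networks with $n\times n$ matrices and $M_1$ invertible, upper bounding $L(f)$ within a fixed ratio above $\pi/2$ takes $\operatorname{polylog}(n)$ calls. Every fixed ratio in $[1,\pi/2)$ takes $\Theta(n)$ calls.*

*Proof.* Every pattern in $\{0,1\}^n$ occurs on an open set of inputs, and $\|M_2\operatorname{diag}(\sigma)M_1\|$ is convex in $\sigma$. Hence $L(f)=\hat L_{SL}$. ∎

Theorem 1 also limits greedy methods. Consider a procedure that makes $o(n)$ calls and never returns more than $\hat L_{SL}$, such as a local search over $\sigma$. No safety factor below $(\pi/2)^{K-1}$ makes it sound on all networks. The required margin is about 57% per activation layer.

## 4 Hiding a large Lipschitz constant in random rotations

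Let $N=(N_1,\dots,N_K)$ be a network with hidden widths $n$. A *rotation* of $N$ is a network with matrices
$$M_k=O_kN_kO_{k-1}^\top ,$$
where $O_1,\dots,O_{K-1}$ are orthogonal and $O_0,O_K$ are identities. It is a *random rotation* when $O_1,\dots,O_{K-1}$ are independent and Haar distributed.

An activation layer splits a vector into two orthogonal parts and keeps one of them. The next definition asks for many trajectories with this property, without reference to the coordinate axes.

**Definition 2.** A *corridor* of dimension $d$, gains $\lambda_1,\dots,\lambda_K>0$ and error $e_0$ consists of isometries $Z_0,\dots,Z_K$ and $Z'_1,\dots,Z'_{K-1}$ from $\mathbb R^d$ into the corresponding layers, and numbers $\omega_k\ge0$, such that $Z_k^\top Z'_k=0$ and
$$\|N_kZ_{k-1}-\lambda_kZ_k-\omega_kZ'_k\|\le e_0\qquad(1\le k\le K).$$
The term $\omega_kZ_k'$ is absent for $k=K$.

**Theorem 2.** *Fix $K\ge 2$ and positive numbers $B,\lambda_1,\dots,\lambda_K,\varepsilon$. There is $e_0>0$, and for each $\kappa>0$ there is $c>0$, with the following property. Suppose that $\|N_k\|\le B$ for all $k$, and that $N$ has a corridor with these gains, error $e_0$ and dimension at least $\kappa n$. Let an estimator be sound on the rotations of $N$ and make at most $cn$ calls. Then, on a random rotation of $N$,*
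$$\mathbb P\big(\hat L\ge\lambda_1\cdots\lambda_K-\varepsilon\big)\ge 2/3-o(1),$$
*uniformly in $N$ and in the estimator.*

To prove this, we choose rotations under which one trajectory of the corridor splits along the coordinate axes, while a second trajectory provides an input that triggers the required activation patterns. We then show that such rotations look Haar distributed.

For a unit vector $g\in\mathbb R^m$, let $\Xi(g)\in\mathbb R^{n\times r}$ be the matrix whose $a$-th column contains $g$ in positions $(a-1)m+1,\dots,am$ and zeros elsewhere.

**Theorem 3.** *Fix integers $H,r\ge1$, a number $0<\delta\le1/(9r)$, and compactly supported laws $\nu_1,\dots,\nu_H$ on $\mathbb R^r$ with mean zero and identity covariance. Put $m=\lfloor\delta n\rfloor$. There are $c>0$ and, for each large $n$, a joint law $\mathbb Q$ of orthogonal $n\times n$ matrices $O_1,\dots,O_H$, a unit vector $g\in\mathbb R^m$ and matrices $S_k\in\mathbb R^{n\times r}$ such that:*

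1. *The rows of $S_k$ are independent with law $\nu_k$, and with high probability $\|O_k\Xi(g)-S_k/\sqrt n\|\le7\sqrt{r\delta}$ for all $k$.*
2. *For any algorithm making at most $cn$ adaptive products with the $O_k$ and $O_k^\top$, the acceptance probabilities under $\mathbb Q$ and under independent Haar matrices differ by $o(1)$, uniformly in the algorithm.*

The proof treats the acceptance probability, after a truncation, as an analytic function of the strength of the planting. Its Taylor coefficients are small up to an order linear in $n$, by a low-degree computation of the kind used in [14, 15, 17]. We show that after $q$ products the function is at most $e^{O(q)}$ on a complex neighbourhood of the parameter interval. As in Barvinok's interpolation method [16], its first $O(q)$ coefficients then determine it up to a negligible error.

## 5 Two families of random networks

**Ideal scenario.** In the ideal scenario of [1], the singular vectors are random and one singular value dominates. We give that singular value a multiplicity proportional to $n$.

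**Proposition 2.** *Fix $K\ge2$, $\varepsilon>0$ and a sufficiently small $\kappa>0$. Let $M_k=U_k\Sigma V_k^\top$, where the $U_k,V_k$ are independent Haar matrices and $\Sigma$ is diagonal, with $\lfloor\kappa n\rfloor$ entries equal to $1$ and the others equal to $\kappa$. Then $\hat L_{AL}=1$, and with high probability*
$$\hat L_{SL}\le\pi^{-(K-1)}+\varepsilon .$$
*Moreover, for some $c>0$, every estimator that is sound on networks with these singular values and makes at most $cn$ calls satisfies*
$$\hat L\ge2^{-(K-1)}-\varepsilon$$
*with probability at least $2/3-o(1)$.*

Thus, of the factor $\pi$ that SeqLip gains per layer, a factor $2$ costs polylogarithmically many calls, and any further constant factor costs linearly many.

*Proof of Theorem 1.* Apply Proposition 2 with a small accuracy $\varepsilon'$. With at most $cn$ calls, each of the events
$$\hat L\ge2^{-(K-1)}-\varepsilon',\qquad \hat L\le(1-\varepsilon)(\pi/2)^{K-1}\big(\pi^{-(K-1)}+\varepsilon'\big)$$
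would have probability at least $2/3-o(1)$. They are disjoint when $\varepsilon'$ is small. ∎

**Gaussian initialization.** The obstruction does not require repeated singular values. It also appears under the initialization of He et al. [18].

**Theorem 4.** *Fix $K\ge2$ and a sufficiently small $\kappa>0$. Let $f$ have input dimension $\lfloor\kappa n\rfloor$, hidden and output widths $n$, and independent $\mathcal N(0,2/n)$ weights. There is $c>0$ such that:*

1. *With high probability, $L(f)\le3/2$.*
2. *Every estimator that is sound on this architecture and makes at most $cn$ calls returns at least $2^{K-1}$ with probability at least $2/3-o(1)$.*
3. *Some sound estimator makes $\operatorname{poly}(K,\log n)$ calls and returns at most $3\cdot2^K$ with probability at least $0.99-o(1)$.*

For comparison, AutoLip is of order $(2\sqrt2)^K$ on these networks.

## 6 Conclusion

We showed that $(\pi/2)^{K-1}$ is the exact threshold for certifying SeqLip with a sublinear number of calls. On the Gaussian networks of Theorem 4, the best bound certifiable with so few calls is of order $2^K$, although the true constant stays bounded.

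These results count calls, and they do not bound the running time of algorithms that read the weights directly. They are asymptotic in the width at fixed depth, and our constant $c$ is very small. The hard layers are dense and have many outputs. It remains open whether the same threshold holds for scalar outputs, or for convolutions with the number of channels in the role of $n$.

## A Proof of Theorem 3

In this appendix, $|\cdot|$ is the Euclidean or Frobenius norm. The constants $c_0,C_0,\dots,C_4$ depend only on $H,r,\delta$ and the $\nu_k$. We set $\gamma=c_0^2/18$, then choose $\varepsilon,\eta,c$ small in this order, and finally take $n$ large. Unnumbered constants $C$ never depend on $c$, on $n$ or on the algorithm.

### The planted law

Let $h_\alpha$ be the orthonormal Hermite polynomials. For $x,y\in\mathbb R^N$ and complex $|\rho|<1$, Mehler's kernel is
$$\mathcal M_\rho(x,y)=\sum_\alpha\rho^{|\alpha|}h_\alpha(x)h_\alpha(y)=(1-\rho^2)^{-N/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)} .$$
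For real $\rho$, $\mathcal M_\rho(\cdot,y)$ is the density of $\mathcal N(\rho y,(1-\rho^2)I)$ with respect to $\mathcal N(0,I)$.

Under $\mathbb P$, take the following objects independently:

- Haar matrices $O_k$ and a uniform unit vector $g\in\mathbb R^m$;
- matrices $S_k$ with independent rows of law $\nu_k$;
- matrices $W_k$ distributed as $(G^\top G)^{1/2}$ for a standard Gaussian $G\in\mathbb R^{n\times rm}$, padded with zeros to size $n\times n$.

The first $rm$ columns of $O_kW_k$ form a standard Gaussian matrix $G_k$. Put $\theta=(g,S,W)$, $A_k=W_k\Xi(g)$ and $B_k=O_kA_k$. Given $(g,S)$, the array $B=(B_k)$ is standard Gaussian. With $\rho_0=\sqrt{1-\delta}$, define the probability laws
$$\mathbb Q_\rho=\mathcal M_\rho(B,S)\cdot\mathbb P\quad(0\le\rho\le\rho_0),\qquad \mathbb Q=\mathbb Q_{\rho_0}.$$

Under $\mathbb Q_\rho$, the law of $(g,S)$ is unchanged and $B=\rho S+\sqrt{1-\rho^2}\,Z$ with $Z$ standard Gaussian. The restriction $G'_k$ of $G_k$ to the orthogonal complement of $\Xi(g)$ remains an independent Gaussian matrix. Hence, with high probability under $\mathbb Q$:

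- $B_k^\top B_k/n=I+o(1)$;
- the singular values of $G'_k/\sqrt n$ are within $\sqrt{r\delta}+o(1)$ of $1$;
- $\|B_k^\top G'_k\|/n\le\sqrt{r\delta}+o(1)$.

So $\|G_k^\top G_k/n-I\|\le4\sqrt{r\delta}$, which gives $\|O_k\Xi(g)-B_k/\sqrt n\|\le4\sqrt{r\delta}$. Also $\|B_k-S_k\|/\sqrt n\le2\sqrt\delta+o(1)$. This proves part 1.

### Transcripts

Fix the random seed of the algorithm. We may assume that it makes exactly $q=\lfloor cn\rfloor$ queries, each a unit vector orthogonal to all earlier queries and answers on the same side of the same matrix. The transcript $\tau$ then gives isometries $X_k,Y_k\in\mathbb R^{n\times q_k}$ with $O_kX_k=Y_k$ and $\sum q_k=q$.

By invariance of Haar measure (see also [13]), under $\mathbb P$ each answer is conditionally uniform on the unit sphere of a subspace of dimension at least $n-q$. Given $\tau$, the maps induced by the $O_k$ between the orthogonal complements of $X_k$ and $Y_k$ are independent and Haar.

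We write $\mathbb E_\theta$ for the $\mathbb P$-average over $\theta$ with $\tau$ fixed. Stack the matrices $X_k^\top A_k$ into $U\in\mathbb R^{q\times r}$ and the matrices $Y_k^\top S_k$ into $V\in\mathbb R^{q\times r}$. The subscripts $f$ and $b$ select forward queries (to $O_k$) and backward queries (to $O_k^\top$). Define
$$J=|U|^2+|V|^2,\qquad \Delta=\frac1n\sum_k\big(|A_k^\top A_k-nI|^2+|S_k^\top S_k-nI|^2\big),\qquad T=J+\Delta,$$
$$\mathcal G=\{T\le\varepsilon n,\ \max_k\|W_k\|\le2\sqrt n\},\qquad \mathcal L(\rho)=\mathbb E_{\mathbb P}[\mathcal M_\rho(B,S)\mid\tau,\theta].$$

### Step 1: exponential moments

We use two standard facts:
$$e^{v^\top\Sigma v/2}=\mathbb E_{t\sim\mathcal N(0,\Sigma)}e^{\langle t,v\rangle},\qquad \mathbb E e^{\langle w,x\rangle}\le e^{|w|^2/(2N)}\ \text{ for a uniform unit } x\in\mathbb R^N. \tag{1}$$
The log-Laplace transform $\Psi_k$ of $\nu_k$ satisfies $\Psi_k(x)\le C_0|x|^2$. Since the covariance is the identity, also $\Psi_k(x)\le(1+\gamma)|x|^2/2$ for $|x|\le x_0$, with $x_0=x_0(\gamma)>0$. Put $C_1=1+2C_0$.

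When all $\|W_k\|\le2\sqrt n$, the map $g\mapsto U$ is linear with norm at most $2\sqrt{nrH}$. So (1) gives a constant $c_0\le1/(8C_1)$ such that, for every $\tau$,
$$\mathbb E_\theta\big[e^{c_0|U|^2};\max_k\|W_k\|\le2\sqrt n\big]\le e^{Cq},\qquad \mathbb E_\theta e^{c_0|V|^2}\le e^{Cq}. \tag{2}$$
Since $A_k^\top A_k=B_k^\top B_k$, Bernstein's inequality gives
$$\mathbb Q_\rho(\Delta\ge s)\le C_2e^{-s/C_2}\qquad(0\le s\le n,\ 0\le\rho\le\rho_0). \tag{3}$$
By (2), (3) and the Gaussian norm bound, $\mathbb P(\mathcal G^c)\le e^{-c_1n}$. Here $c_1>0$ depends on $\varepsilon$, but not on $c$ once $c$ is small.

We claim that there is a set $\mathcal T$ of transcripts with $\mathbb P(\mathcal T)=1-o(1)$ on which
$$\mathbb E_\theta\big[e^{(1/2-\gamma)|U_b|^2};\max_k\|A_k\|^2\le(1+\gamma)n\big]\le e^{Cq}, \tag{4}$$
$$\mathbb E_\theta\big[e^{(1/2-\gamma)|V_f|^2+c_0|V_b|^2};|V|^2\le\varepsilon n\big]\le e^{Cq}. \tag{5}$$

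For (4), fix $\theta$ in the stated event and take $c\le\gamma/2$. By (1), each backward answer $x$ satisfies
$$\mathbb E\big[e^{(1/2-\gamma)|A_k^\top x|^2}\mid\text{past}\big]\le\Big(1-\frac{(1-2\gamma)(1+\gamma)n}{n-q}\Big)^{-r/2}\le C.$$
Multiply over the queries, average over $\theta$, and apply Markov's inequality in $\tau$.

For (5), let $Y_{k,f}$ collect the forward answers of $O_k$. The same argument gives $\mathbb E\exp(n|Y_{k,f}^\top w|^2/4)\le e^{Cq}$ for each fixed unit vector $w$. Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $\lfloor\beta n\rfloor$. These nets have at most $(5e/\beta)^{\beta n}$ points in total. For small $\beta=\beta(\gamma)$ and small $c$, a union bound shows that, with high probability, any set of at most $\beta n$ rows of $Y_{k,f}$ has squared operator norm at most $\gamma/(4C_0)$.

Assume this event and take $\varepsilon\le\beta x_0^2/4$. Let $t=(t_k)\in\mathbb R^{q\times r}$ satisfy $|t|^2\le4\varepsilon n$. At most $\beta n$ rows of each $Y_kt_k$ have norm above $x_0$. Treating these rows separately,
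$$\log\mathbb E_\theta e^{\langle t,V\rangle}\le\frac{1+\gamma}2|t|^2+2C_0\Big(\frac{\gamma}{4C_0}|t_f|^2+|t_b|^2\Big)\le\Big(\frac12+\gamma\Big)|t_f|^2+C_1|t_b|^2 .$$
Now use (1) with $\Sigma$ diagonal, equal to $1-2\gamma$ on forward entries and $2c_0$ on backward entries. If $|V|^2\le\varepsilon n$ and $qr\le\varepsilon n$, the tilted law $\mathcal N(\Sigma V,\Sigma)$ gives probability at least $1/2$ to $\{|t|^2\le4\varepsilon n\}$. Therefore
$$e^{V^\top\Sigma V/2}\le2\,\mathbb E_t\big[e^{\langle t,V\rangle};|t|^2\le4\varepsilon n\big].$$
Average over $\theta$, then over $t$. The Gaussian integral is at most $e^{Cq}$ because $(1-2\gamma)(1+2\gamma)<1$ and $4c_0C_1\le1/2$. This proves (5).

### Step 2: a pointwise bound

Let $A_k^\perp,S_k^\perp\in\mathbb R^{N\times r}$, with $N=n-q_k$, be the components of $A_k,S_k$ orthogonal to $X_k,Y_k$ respectively. Then
$$\mathcal L(\rho)=\mathcal M_\rho(U,V)\prod_k\mathcal K_\rho(A_k^\perp,S_k^\perp),\qquad \mathcal K_\rho(A,A')=\mathbb E_{O}\,\mathcal M_\rho(OA,A'),$$
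where $O$ is Haar of size $N$. Averaging over $O$ is the orthogonal projection onto rotation-invariant functions, and it preserves the Hermite degree. Thus
$$\mathcal K_\rho(A,A')=\sum_j\rho^j\langle\Phi_j(A),\Phi_j(A')\rangle,$$
where $\Phi_j$ lists an orthonormal basis of the invariant functions of Hermite degree $j$. For $|\rho|\le\rho_1:=(1+\rho_0)/2$, Cauchy–Schwarz gives
$$|\mathcal K_\rho(A,A')|^2\le\mathcal K_{\rho_1}(A,A)\,\mathcal K_{\rho_1}(A',A').$$

Let $Z\in\mathbb R^{N\times r}$ be standard Gaussian, and let $w_N(a)\propto(\det a)^{(N-r-1)/2}e^{-\operatorname{tr}a/2}$ be the Wishart density of $Z^\top Z$. Averaging over rotations is conditioning on the Gram matrix, so
$$\mathcal K_{\rho_1}(A,A')=p_{A'}(A^\top A)/w_N(A^\top A),$$
where $p_{A'}$ is the density of the Gram matrix of $\rho_1A'+\sqrt{1-\rho_1^2}\,Z$.

Rotate $A'$ into its first $r$ rows. The other rows contribute an independent scaled Wishart summand, so $p_{A'}\le C\max w_{N-r}\le C$. Stirling's formula and a Taylor expansion of $\log\det$ give
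$$w_N(a)\ge N^{-C}e^{-C|a-NI|^2/N}\qquad\text{when }|a-NI|\le N/2 .$$
On $\mathcal G$, the Gram matrices $a$ of $A_k^\perp$ and $S_k^\perp$ satisfy $|a-NI|\le\sqrt{n\Delta}+J+q\sqrt r\le N/2$, and $J^2/n\le\varepsilon J$. Hence, on $\mathcal G$ and for $|\rho|\le\rho_1$,
$$\prod_k|\mathcal K_\rho(A_k^\perp,S_k^\perp)|\le e^{C_3(q+\Delta+\varepsilon J)},\qquad |\mathcal L(\rho)|\le e^{C_4(q+T)}, \tag{6}$$
with $C_3\ge1$. The second bound uses the explicit formula for $\mathcal M_\rho(U,V)$.

### Step 3: real parameters

We show that, for small $\eta>0$,
$$\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal G}\,e^{\eta T}\mathcal L(\rho)\big]\le e^{Cq}\qquad(0\le\rho\le\rho_0). \tag{7}$$
Take $\varepsilon\le\gamma^2$, so that $\mathcal G$ implies the event in (4). Combine (2) and (4) by Hölder's inequality with weights $c_0/3$ and $1-c_0/3$. Then multiply by (5), using the independence of $(g,W)$ and $S$. For $\tau\in\mathcal T$ this gives $\mathbb E_\theta[e^F\mathbf 1_{\mathcal G}]\le e^{Cq}$, where
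$$F=\Big(\frac12-\gamma-\frac{c_0}6\Big)|U_b|^2+\frac{c_0^2}3|U_f|^2+\Big(\frac12-\gamma\Big)|V_f|^2+c_0|V_b|^2 .$$
By the density interpretation and the symmetry of Mehler's kernel,
$$\log\mathcal M_\rho(U,V)\le Cq+\tfrac12|V_f|^2-\tfrac12|V_f-\rho U_f|^2+\tfrac12|U_b|^2-\tfrac12|U_b-\rho V_b|^2 .$$
For $0\le a\le1/2$ we have $\frac12|x-\rho y|^2+a|y|^2\ge\frac a3(|x|^2+|y|^2)$. Apply this to $(V_f,U_f)$ with $a=c_0^2/3$, and to $(U_b,V_b)$ with $a=c_0$. Since $\gamma=c_0^2/18$, we get
$$\log\mathcal M_\rho(U,V)\le Cq+F-\gamma J .$$

Put $\zeta=\gamma/(4C_3)$, and take $\varepsilon\le\zeta$ and $\eta\le\gamma/4$. On $\mathcal G\cap\{\Delta\le\zeta J\}$, the last display and (6) give $e^{\eta T}\mathcal L(\rho)\le e^{Cq+F}$. This part contributes at most $e^{Cq}$ to (7). The part where $\Delta>\zeta J$ contributes at most
$$\mathbb E_{\mathbb Q_\rho}\big[e^{\eta(1+1/\zeta)\Delta};\Delta\le n\big],$$
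which is bounded for small $\eta$ by (3). This proves (7).

### Step 4: complex parameters

Let $\varphi(\tau)\in\{0,1\}$ be the decision of the algorithm, and define the analytic function
$$\Lambda(\rho)=\mathbb E_{\mathbb P}\big[\varphi\,\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal G}\,\mathcal L(\rho)\big],\qquad|\rho|<\rho_1 .$$
In this disk slit along $[0,\rho_0]$, the harmonic measure of the outer circle tends to zero as one approaches the slit. Choose a convex open neighbourhood $\Omega$ of the slit, inside the disk, on which this measure is at most $\eta/C_4$. It does not depend on $c$ or $n$.

On $\mathcal G$ and for $\rho\in\Omega$, subharmonicity of $\log|\mathcal L|$ and (6) give
$$\log|\mathcal L(\rho)|\le\eta(q+T)+\int_{[0,\rho_0]}\log\mathcal L\;d\omega_\rho ,$$
where $\omega_\rho$ is harmonic measure restricted to the slit. Since $\mathcal L(0)=1$, we may add mass at $0$ to make $\omega_\rho$ a probability measure. Jensen's inequality then gives $|\mathcal L(\rho)|\le e^{\eta(q+T)}\int\mathcal L\,d\omega_\rho$. By (7),
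$$|\Lambda(\rho)|\le e^{Cq}\qquad(\rho\in\Omega). \tag{8}$$

### Step 5: Taylor coefficients

The $j$-th coefficient of $\Lambda$ is $\Lambda_j=\mathbb E_{\mathbb P}[\varphi\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal G}\ell_j]$, where $\ell_j=\sum_{|\alpha|=j}h_\alpha(B)h_\alpha(S)$. Put $\psi_j(B)=\mathbb E_S\ell_j$.

The Hermite moments of each $\nu_k$ vanish in degrees $1$ and $2$, and the rows of $S$ are independent and bounded. So for $0\le x\le1/2$,
$$\sum_jx^j\,\mathbb E\psi_j^2\le(1+Cx^3)^{nH},\qquad \sum_jx^j\,\mathbb E\ell_j^2=\mathbb E\mathcal M_x(S,S)\le e^{Cnx}.$$
For $1\le j\le n/8$, the choices $x=(j/n)^{1/3}$ and $x=j/n$ give
$$\mathbb E\psi_j^2\le(Cn/j)^{j/3},\qquad\mathbb E\ell_j^2\le(Cn/j)^j.$$

The arrays $B$ built from two unit vectors $g,g'$ and the same $G_k$ are jointly Gaussian, with cross-covariance $\langle g,g'\rangle I$. For independent $g,g'$ we therefore have
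$$\mathbb E\big(\mathbb E_g\psi_j(B)\big)^2=\mathbb E\psi_j^2\cdot\mathbb E\langle g,g'\rangle^j\le(Cn/j)^{j/3}(j/m)^{j/2}\le(Cj/n)^{j/6}.$$
The factor $\varphi\mathbf 1_{\mathcal T}$ depends only on the $O_k$. Writing $\mathbf 1_{\mathcal G}=1-\mathbf 1_{\mathcal G^c}$ and applying Cauchy–Schwarz to both terms,
$$|\Lambda_j|\le(Cj/n)^{j/12}+(Cn/j)^{j/2}e^{-c_1n/2}. \tag{9}$$

### Step 6: extrapolation

Let $\chi$ map the unit disk conformally onto $\Omega$ with $\chi(0)=0$, and write $\rho_0=\chi(z_0)$. Choose $D=C'q$, with $C'$ an integer independent of $c$, such that $|z_0|^D(e^{Cq}+2)=o(1)$ for the constant $C$ of (8). Then choose $c$ so small that (9) gives $\sum_{j=1}^D|\Lambda_j|=o(1)$.

The Taylor polynomial $\Lambda^{\le D}$ therefore equals $\Lambda(0)+o(1)$ on $\Omega$. The function $(\Lambda-\Lambda^{\le D})\circ\chi$ is bounded by $e^{Cq}+2$ and vanishes to order greater than $D$ at $0$. By the Schwarz lemma it is $o(1)$ at $z_0$. Hence
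$$\mathbb E_{\mathbb Q}\varphi\ge\Lambda(\rho_0)=\Lambda(0)+o(1)\ge\mathbb E_{\mathbb P}\varphi-o(1).$$
Applying this also to $1-\varphi$ proves part 2. ∎

## B Proof of Theorem 2

Here the constants in $O(\cdot)$ depend only on $K$, $B$ and the gains. Note that $\omega_k\le B+1$ when $e_0\le1$. For a small $\mu>0$, put
$$\mu_k=\mu^{K-k},\qquad e_0=\mu_0,\qquad p=\mu_0^2,\qquad\delta=\min\{\mu_0^2,\kappa/2\},\qquad m=\lfloor\delta n\rfloor .$$
Restrict the corridor to $\mathbb R^{2m}$. After replacing $N$ by a fixed rotation, we may assume that $[Z_k,Z'_k]$ consists of the first $4m$ columns of the identity for $1\le k<K$. The columns of $\Xi(g)$ are then $Z_k(g,0)$, $Z_k(0,g)$, $Z'_k(g,0)$ and $Z'_k(0,g)$.

Take independently a uniform bit $\sigma$, a uniform sign $\xi$, and Bernoulli($p$) variables $b,b'$. Write $\bar b=(b-p)/\sqrt{p(1-p)}$, and define $\bar b'$ likewise. Let $\nu_k$ be the law of
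$$\Big(\sqrt{1-\mu_k^2}\,\bar b+\mu_k(2\sigma-1),\quad \sqrt2\,\sigma\xi,\quad -\bar b',\quad \sqrt2\,(1-\sigma)\xi\Big).$$
It has mean zero and identity covariance. Apply Theorem 3 with $H=K-1$ and $r=4$, and work under $\mathbb Q$.

Call the columns of $S_k/\sqrt n$ respectively $u_k,v_k,u'_k,v'_k$, and let $\sigma_k\in\{0,1\}^n$ collect the bits. Put $u_0=Z_0(g,0)$, $v_0=Z_0(0,g)$ and $v_K=Z_K(0,g)$. With high probability,
$$M_ku_{k-1}=\lambda_ku_k+\omega_ku'_k+O(\mu_0),\qquad M_kv_{k-1}=\lambda_kv_k+\omega_kv'_k+O(\mu_0)\qquad(k<K),$$
and $M_Kv_{K-1}=\lambda_Kv_K+O(\mu_0)$. The law of large numbers gives two further facts with high probability.

(a) Up to errors of norm $O(\mu_k)$, the entries of $u_k$ and $u'_k$ are $b_i/\sqrt{pn}$ and $-b'_i/\sqrt{pn}$. The coordinates where $b_i=b'_i=1$ carry norm $O(\sqrt p)$. Hence $(\lambda_ku_k+\omega_ku'_k)^+=\lambda_ku_k+O(\mu_k)$.

(b) All but $O(p)n$ coordinates have $b_i=b'_i=0$. On these coordinates,
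$$\sqrt n\,(\lambda_ku_k+\omega_ku'_k)_i=\lambda_k\mu_k(2\sigma_{k,i}-1)+O(\mu_0).$$

Choose an input $x$ within distance $\mu_0$ of $u_0$ at which the activation patterns are locally constant. Such inputs are dense. Put $\Pi_k=\lambda_1\cdots\lambda_k$ and $\Pi_0=1$. By (a) and induction, the vectors before and after the $k$-th activation are
$$\Pi_{k-1}(\lambda_ku_k+\omega_ku'_k)+O(\mu_{k-1})\qquad\text{and}\qquad\Pi_ku_k+O(\mu_k).$$
By (b), the activation matrix $D_k$ at $x$ differs from $\operatorname{diag}(\sigma_k)$ in at most $O(p+\mu_{k-1}^2/\mu_k^2)\,n=O(\mu^2)\,n$ entries.

The entries of $v_k,v'_k$ are at most $\sqrt{2/n}$ in absolute value, and $\operatorname{diag}(\sigma_k)$ fixes $v_k$ and annihilates $v'_k$. Thus
$$D_k(\lambda_kv_k+\omega_kv'_k)=\lambda_kv_k+O(\mu).$$
The Jacobian at $x$ therefore maps the unit vector $v_0$ to $\Pi_Kv_K+O(\mu)$. For small $\mu$, we get $L(f)\ge\Pi_K-\varepsilon$ with high probability under $\mathbb Q$.

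By soundness, $\hat L\ge\Pi_K-\varepsilon$ has $\mathbb Q$-probability at least $2/3-o(1)$. Each call can be simulated by two products with the rotations, so part 2 of Theorem 3 transfers this bound to Haar rotations. None of the exceptional probabilities depends on $N$. ∎

## C Proofs of Proposition 2 and Theorem 4

We use a standard uniform law of large numbers.

**Lemma 1.** *Let $\varepsilon>0$, and let $\phi:\mathbb R^2\to\mathbb R$ satisfy $|\phi(a)-\phi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. There is $c>0$ such that, for a standard Gaussian $G\in\mathbb R^{n\times d}$ with $d\le cn$, the following holds with probability at least $1-4e^{-cn}$. For all unit vectors $x,y$, the average $\frac1n\sum_i\phi((Gx)_i,(Gy)_i)$ is within $\varepsilon$ of its mean.*

*Proof.* Bernstein's inequality handles a fixed pair. The mean is $O(1)$-Lipschitz in $(x,y)$, and so is the average when $\|G\|\le3\sqrt n$. Take a union bound over a net of size $O(1/\varepsilon)^{2d}$. ∎

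In both models below, $d=\lfloor\kappa n\rfloor$, and the law of the network is unchanged by an independent random rotation. We may therefore apply Theorem 2 conditionally on a sample of the network.

### Proof of Proposition 2

Let $E_k$ and $F_{k-1}$ be the first $d$ columns of $U_k$ and $V_k$. Then $M_k=E_kF_{k-1}^\top+O(\kappa)$, and the $k$-th factor of SeqLip is
$$\max_\sigma\|F_k^\top\operatorname{diag}(\sigma)E_k\|+O(\sqrt\kappa).$$

Realize $E_k,F_k$ as the polar factors of independent Gaussian matrices $G,G'$. With high probability they are within $O(\sqrt\kappa)$ of $G/\sqrt n$ and $G'/\sqrt n$, and $\|E_k^\top F_k\|=O(\sqrt\kappa)$. Moreover,
$$\frac1n\max_\sigma\|G'^\top\operatorname{diag}(\sigma)G\|=\max_{\|x\|=\|y\|=1}\frac1n\sum_i\big((Gx)_i(G'y)_i\big)^+ .$$
Each summand has mean $1/\pi$, as in [1, Lemma 2]. Lemma 1, applied to $[G,G']$, gives the bound on $\hat L_{SL}$.

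Take $Z_0=F_0$ and $Z_K=E_K$, and let $[Z_k,Z'_k]$ be the polar factor of $[E_k+F_k,\,E_k-F_k]/\sqrt2$. This is a corridor with error $O(\sqrt\kappa)$, gains $2^{-1/2},\frac12,\dots,\frac12,2^{-1/2}$, and $\omega_k=\lambda_k$. The product of the gains is $2^{-(K-1)}$, and Theorem 2 concludes. ∎

### Proof of Theorem 4, part 1

We use a counting argument of the type found in [19]. By the Sauer–Shelah lemma, $n$ linear forms on $\mathbb R^d$ produce at most $(en/d)^d$ activation patterns. Hence $J_k=D_kM_k\cdots D_1M_1$ takes at most $(en/d)^{dk}$ values as the input $x$ varies.

Condition on $M_1,\dots,M_{k-1}$. The range of each possible $J_{k-1}$ has dimension at most $d$ and contains the activation vector $J_{k-1}x$. Apply Lemma 1 to $\sqrt{n/2}\,M_k$ on each such range, with
$$\phi(a,b)=\min\{1,(1+R^3a)^+\}\min\{b^2,R^2\}+(b^2-R^2)^+\ \ge\ \mathbf 1_{a>0}\,b^2 .$$
For jointly Gaussian standard variables $a,b$, symmetry gives $\mathbb E\mathbf 1_{a>0}b^2=1/2$. So $\mathbb E\phi\le1/2+\varepsilon$ for large $R$, whatever their correlation.

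For small $\kappa$, a union bound gives $\|D_kM_kv\|^2\le(1+4\varepsilon)\|v\|^2$ for all inputs and all $v$ in the corresponding range. With $\phi(a,b)=b^2$, the same argument gives $\|M_Kv\|^2\le(2+2\varepsilon)\|v\|^2$. For small $\varepsilon$ we obtain $L(f)\le3/2$.

### Proof of Theorem 4, part 2

Write $M_k=\sqrt2\,G_k$. Consider the real Hilbert space with an orthonormal basis of words in the letters $\pm2,\dots,\pm K$, and let $\Omega$ be the empty word. Let $\ell_j$ prepend the letter $j$, and put $c_k=\ell_k+\ell_{-k}^*$. Asymptotic freeness [21, 22] states that, for each polynomial $P$ in $G_2,\dots,G_K$ and their transposes,
$$\tfrac1n\operatorname{tr}P(G)\to\langle\Omega,P(c)\Omega\rangle\quad\text{in probability.}$$
The matrix $G_1$ is independent of the others. So the Hanson–Wright inequality and a net give, for fixed $P,P'$ and with high probability,
$$(P(G)G_1)^\top(P'(G)G_1)=\langle P(c)\Omega,P'(c)\Omega\rangle I_d+O_{P,P'}(\sqrt\kappa). \tag{10}$$
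By induction on the length, every word has the form $P(c)\Omega$.

Define vectors $z_1,\dots,z_K$ by
$$z_k=\frac{y_k+\ell_{-(k+1)}z_{k+1}}{\sqrt2}\quad(k<K),\qquad z_K=y_K,\qquad\text{where }y_1=\Omega,\quad y_k=\ell_kz_{k-1}\ \ (k\ge2).$$
To solve this system, iterate it from zero. Successive increments consist of words of different lengths, so they are orthogonal. The squared norm of the $j$-th increment of $z_k$ is the probability that a simple random walk from $k$, reflected at $K$, first hits $0$ at step $j$. The iteration thus converges to unit vectors.

For $k<K$, the vector $z'_k=(y_k-\ell_{-(k+1)}z_{k+1})/\sqrt2$ is a unit vector orthogonal to $z_k$. Since $c_kz_{k-1}=y_k+z_k/\sqrt2$, we have
$$\sqrt2\,\Omega=z_1+z'_1,\qquad \sqrt2\,c_kz_{k-1}=2z_k+z'_k\quad(1<k<K),\qquad \sqrt2\,c_Kz_{K-1}=(1+\sqrt2)z_K .$$

Approximate each $z_k$ and $z_k'$ within $\eta$ by a vector $P(c)\Omega$, and form the corresponding matrices $P(G)G_1$. For small $\kappa$, (10) shows that these matrices satisfy the orthonormality relations and the three displayed relations up to $O(\eta)$.

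Taking polar factors and $Z_0=I_d$, we obtain a corridor with error $O(\eta)$ and gains $1,2,\dots,2,1+\sqrt2$. Their product is $(1+\sqrt2)2^{K-2}>2^{K-1}$. With high probability all $\|M_k\|\le3$, and Theorem 2 concludes.

### Proof of Theorem 4, part 3

Let $T_0$ be the symmetric block tridiagonal matrix with zero diagonal blocks and subdiagonal blocks $M_1,\dots,M_K$. Appendix D shows that the estimator of Proposition 1 returns at most $(1+\varepsilon)\,e\,(\|T_0\|/2)^K$ with probability at least $0.99$.

Consider a symmetric $N\times N$ matrix with independent centred Gaussian entries, whose variances are at most $s_*^2$ and sum to at most $s^2$ in each row. By [23, Theorem 1.1], its expected norm is at most $(1+\eta)\,2s+C_\eta s_*\sqrt{\log N}$ for every $\eta\in(0,1/2]$. Here $s=2$ and $s_*=\sqrt{2/n}$, so Gaussian concentration gives $\|T_0\|\le4+o(1)$ with high probability. Take $\varepsilon=1/20$. ∎

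## D Proof of Proposition 1

**Vector-valued gates.** A *gate* $\Gamma$ acts on a matrix by replacing each row $\alpha_i$ with $(\alpha_i+R_i\alpha_i)/2$, where $\|R_i\|\le1$. Gates are contractions, commute with row scalings, and satisfy $\langle\Gamma\alpha,\alpha\rangle\ge\|\Gamma\alpha\|_F^2$. Let
$$L_*=\sup\|M_K\Gamma_{K-1}M_{K-1}\cdots\Gamma_1M_1X\|_F ,$$
over all gates and all $X$ with $\|X\|_F=1$ and any number of columns. Then $L(f)\le L_*\le\hat L_{AL}$. The value $L_*$ is unchanged by *rescaling* a hidden unit, that is, multiplying its incoming weights by $e^t$ and its outgoing weights by $e^{-t}$.

**Comparison with SeqLip.** Let $F=\max_\sigma\|A\operatorname{diag}(\sigma)B\|$ and $\|X\|_F=\|Y\|_F=1$. Let $\alpha_i,\beta_i$ be the rows of $BX$ and $A^\top Y$. Take standard Gaussian vectors $g,g'$ with cross-covariance $\frac2\pi I$. Any two jointly Gaussian standard variables satisfy $\mathbb E|ab|\ge2/\pi$. Using $x^+=(x+|x|)/2$, we get
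$$\langle Y,A\Gamma BX\rangle\le\sum_i\frac{\langle\alpha_i,\beta_i\rangle+\|\alpha_i\|\|\beta_i\|}2\le\frac\pi2\,\mathbb E\sum_i\big(\langle\alpha_i,g\rangle\langle\beta_i,g'\rangle\big)^+\le\frac\pi2F\,\mathbb E\|Xg\|\|Yg'\|\le\frac\pi2F .$$
Applying this to each factor of SeqLip gives $L_*\le(\pi/2)^{K-1}\hat L_{SL}$. It remains to compute a number in $[L_*,(1+\varepsilon)L_*]$.

**A spectral bound.** Let $S$ be block subdiagonal with blocks $\sqrt2M_1,M_2,\dots,M_{K-1},\sqrt2M_K$. Put $T=S+S^\top$, of size $N\le(K+1)n$.

Consider nonzero successive iterates $Z_k=\Gamma_kM_kZ_{k-1}$, with $\Gamma_K$ the identity, and let $\bar Z_k=Z_k/\|Z_k\|_F$. The gate inequality gives
$$\|Z_k\|_F/\|Z_{k-1}\|_F\le\langle\bar Z_k,M_k\bar Z_{k-1}\rangle .$$
Test $T$ on $(\bar Z_0/\sqrt2,\bar Z_1,\dots,\bar Z_{K-1},\bar Z_K/\sqrt2)$ and apply the AM–GM inequality. This gives
$$L_*\le(\|T\|/2)^K. \tag{11}$$
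The same argument has two variants. Without the weights $\sqrt2$, it gives $L_*\le e(\|T_0\|/2)^K$, as used in Appendix C. When $\|T\|=2$, starting it at a hidden layer shows that each tail $M_K\Gamma_{K-1}\cdots M_{k+1}$ has norm at most $\sqrt e$.

**Initial scaling.** For $k=1,\dots,K-1$ in turn, estimate the row norms of $M_k$ with $O(\log N)$ Gaussian calls. Drop the units with zero rows, and rescale the others so that the row norms lie in $[1,2]$. If a layer becomes empty or $M_K=0$, return $0$.

For independent diagonal sign matrices $D_k$, we then have
$$\mathbb E\|M_KD_{K-1}\cdots D_1M_1\|_F^2\ge\|M_K\|_F^2.$$
A sign matrix is a difference of two gates, so $\|M_K\|_F\le2^{K-1}\sqrt n\,L_*$. Thus $\prod_k\|M_k\|_F\le(4\sqrt n)^KL_*$. Finally, rescale whole layers to make the Frobenius norms equal up to a constant factor. This gives $\|T\|_F=O(\sqrt{Kn})\,L_*^{1/K}$.

**Descent.** Let $\delta$ be a small constant times $\varepsilon^2/K^3$, and let $p$ be an even integer of size $C\delta^{-1}\log(N/\delta)$ with $C$ large. For a vector $t$ of further rescalings, put $\Phi(t)=\log\|T(t)\|_p$, where $\|\cdot\|_p$ is the Schatten norm. By (11), $\Phi(0)-\inf\Phi=O(\log(Kn))$.

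We have $\|S\|_p\le\|T\|_p$, because $S$ is the average over $\phi$ of $e^{-i\phi}R_\phi TR_\phi^*$, where $R_\phi$ multiplies layer $k$ by $e^{ik\phi}$. Along a direction $h$ with $\|h\|_\infty\le1$, differentiating $S$ amounts to taking a commutator with $\operatorname{diag}(h)$. So $\|T'\|_p\le4\|T\|_p$ and $\|T''\|_p\le8\|T\|_p$, and Hölder's inequality gives $\Phi''\le16p$.

The derivative $\partial_i\Phi$ is $2/\operatorname{tr}T^p$ times the inner product of the $i$-th rows of $(S-S^\top)T^{p/2-1}$ and $T^{p/2}$. By Hölder's inequality, the products of these row norms sum to at most $2\operatorname{tr}T^p$. A Gaussian sketch with $O(\delta^{-2}\log(Kn/\delta))$ columns, each costing $O(Kp)$ calls, therefore gives an estimate $\hat g$ with $\|\hat g-\nabla\Phi\|_1\le\delta/4$. Its failure probability can be made small enough for a union bound over all steps.

Stop if $\|\hat g\|_1\le3\delta/4$. Otherwise subtract $\frac{\delta}{32p}\operatorname{sign}(\hat g)$ from $t$, which lowers $\Phi$ by at least $\delta^2/(128p)$. After $O(p\delta^{-2}\log(Kn))$ steps we reach a point where $\|\nabla\Phi\|_1\le\delta$.

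**Tightness at the final point.** By homogeneity, assume that $\|T\|=2$. Changing the signs of the odd layers maps $T$ and its derivatives to their negatives. Let $T_+$ be the positive part of $T$, and put
$$Z=\big(T_+^{p-1}/\operatorname{tr}T_+^{p-1}\big)^{1/2},\qquad\alpha=SZ,\qquad\beta=S^\top Z .$$
We index the rows of these matrices by $i$ and their layer blocks by $k$. We have $\|Z\|_F=1$, and the choice of $p$ gives $\|\alpha+\beta-2Z\|_F\le\delta$. By the sign symmetry,
$$\partial_i\Phi=2\langle z_i,\alpha_i-\beta_i\rangle/\operatorname{tr}(Z^2T),\qquad 0<\operatorname{tr}(Z^2T)\le2.$$
Summing over hidden units,
$$\sum_i|\langle z_i,\alpha_i-z_i\rangle|\le\delta,\qquad\sum_i|\langle z_i,\beta_i-z_i\rangle|\le\delta .$$

Now $\langle Z_k,\alpha_k\rangle=\langle Z_{k-1},\beta_{k-1}\rangle$, while the blocks $\alpha_0$ and $\beta_K$ vanish. So the numbers
$$2\|Z_0\|_F^2,\ \|Z_1\|_F^2,\ \dots,\ \|Z_{K-1}\|_F^2,\ 2\|Z_K\|_F^2$$
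all equal $1/K+O(\delta)$. Consequently $X=\sqrt2Z_0$ and $M_KZ_{K-1}=\sqrt2Z_K+O(\delta)$ both have norm $K^{-1/2}(1+O(K\delta))$.

A gate can send $\alpha_i$ to any point of the ball with diameter $[0,\alpha_i]$. The squared distance from $z_i$ to this ball is at most $|\langle z_i,\alpha_i-z_i\rangle|$. We can thus choose gates with $\|\Gamma_k\alpha_k-Z_k\|_F\le\sqrt\delta$. Telescoping and using the bound on tails,
$$\|M_K\Gamma_{K-1}\cdots\Gamma_1M_1X-M_KZ_{K-1}\|_F\le K\sqrt{e\delta}.$$
Undoing the normalization, we obtain
$$L_*\ge\big(1-O(K^{3/2}\sqrt\delta)\big)(\|T\|/2)^K.$$

A last sketch gives $E\in[\operatorname{tr}T^p,4\operatorname{tr}T^p]$, and the estimator returns $(E^{1/p}/2)^K$. By (11) this is at least $L_*$. It is at most $(4N)^{K/p}(\|T\|/2)^K\le(1+\varepsilon)L_*$. ∎
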